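# Local Transformations in Sensitivity-Based Distributed Programming: An Exact Convergence Criterion and Arbitrary Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed programming (SBDP) can be made to converge by letting each agent multiply its own primal-dual step by a matrix. This is known to work under a strengthened second-order condition, whereas the standard condition has been handled with an additional exchange of messages. We determine what such local transformations can achieve. Under standard regularity assumptions and a mild condition on agents without active constraints, a connected problem admits a convergent transformation if and only if its inverse KKT matrix has a nonzero diagonal block. A single degree of freedom or inactive constraint suffices. Moreover, for almost every problem in which each agent has at least two primal-dual variables, constant real transformations assign the entire spectrum of the linearized iteration. SBDP can then be made locally superlinearly convergent, and finite on quadratic programs, at any coupling strength and without additional messages or memory. A lower bound shows that the additional exchange can nevertheless improve the convergence constants by a factor exponential in the number of agents.

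## I. Introduction

Nonlinear programs (NLPs) in distributed model predictive control and power networks are typically non-convex and coupled through their constraints. When a network of agents solves them, communication is often the most expensive part of an iteration. It is therefore natural to ask how much the agents can gain by changing only what they do with the information they already have.

Existing methods treat an indefinite Hessian of the Lagrangian in different ways. ALADIN solves a central coordination problem [4]. Decentralized sequential quadratic programming assumes definiteness on the null space of the local equality constraints [5]. Primal-dual schemes add a sufficiently large penalty on the constraint violation [6].

SBDP [2], [3] coordinates small local NLPs through first-order sensitivities and converges under weak coupling. Pierer von Esch, Völz, and Graichen [1] removed this restriction with SBDP+, in which each agent transforms its step by a local matrix. Their transformation requires the Hessian to be positive definite at least on the null space of the decoupled constraints. Under the standard second-order sufficient condition (SOSC), they add a third communication step to every iteration. These results are sufficient conditions for particular matrices. They leave open when the third step is necessary and which rates are attainable without it.

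Both questions concern the spectrum of a Karush-Kuhn-Tucker (KKT) matrix multiplied by a block-diagonal matrix. Fisher and Fuller [7] showed that a nested sequence of nonzero principal minors permits stabilization by a diagonal factor, see also [8], [9]. This settles stabilizability for generic data, but it is not a characterization. The more general static output feedback problem is NP-hard [10], [11]. Arbitrary spectra can be assigned by *complex* diagonal factors if all principal minors are nonzero [12], [13]. Static pole placement is also known for generic plants under counting conditions [14], [15]. The plant arising here is a bank of integrators with a structured output matrix, which is not generic. Finite termination has been studied for particular domain decomposition methods [16].

This paper makes two main contributions.

1. Theorem 1 gives a necessary and sufficient condition for the existence of a convergent local transformation. Under its assumptions, the third communication step is needed only for an explicitly described class of problems without degrees of freedom.
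2. Theorem 2 shows that, for almost all problems with at least two primal-dual variables per agent, the coupling imposes no limit on the asymptotic rate. Real constant transformations can make the linearized iteration nilpotent.

Both rest on matrix theorems that are, to our knowledge, new. The pivoting argument for the first is modeled on the safe moves of Hannenhalli and Pevzner [17], whose matrix form over the binary field appears in [18]. The second uses the nilpotent-Jacobian principle of [19], and the work lies in constructing the required nilpotent point. The results concern existence, and the transformations are designed offline from the central KKT matrix.

Sections II and III introduce the problem and the updates. Section IV states the main results, Section V adds local memory, Section VI gives the lower bound, and Section VII concludes.

*Notation:* Norms are Euclidean or spectral. We write $\operatorname{blkd}$ for a block-diagonal matrix and $\operatorname{adj}$ for the adjugate. The principal submatrix of $A$ on an index set $S$ is $A_S$, and the empty minor equals one. For a block matrix, $A^{[k]}$ consists of the first $k$ block rows and columns.

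## II. Problem Statement

Let $\mathcal G$ be a connected undirected graph on the agents $\mathcal V=\{1,\dots,M\}$, with neighbor sets $\mathcal N_i$. The central NLP is

$$
\begin{aligned}
\min_{x_1,\dots,x_M}\quad&\sum_{i\in\mathcal V} f_i(x_i,x_{\mathcal N_i})\\
\text{s.t.}\quad& g_i(x_i,x_{\mathcal N_i})=0\quad|\ \lambda_i,\qquad h_i(x_i,x_{\mathcal N_i})\le0\quad|\ \mu_i,\qquad i\in\mathcal V .
\end{aligned}\tag{1}
$$

All functions are three times continuously differentiable, and every agent has at least one decision variable. The local Lagrangians are $L_i=f_i+\lambda_i^\top g_i+\mu_i^\top h_i$, and $L=\sum_iL_i$. Agent $i$ holds $p_i=(x_i,\lambda_i,\mu_i)\in\mathbb R^{d_i}$. The stacked vector $p$ has dimension $d=\sum_i d_i$.

We study a KKT point $p^*$. Equality constraints are counted among its active constraints.

## III. Algorithmic Development

### A. Local NLPs

Given $p$, agent $i$ solves the local problem of [1],

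$$
\begin{aligned}
\min_{s_i}\quad& f_i(x_i+s_i,x_{\mathcal N_i})+\frac{\rho_i}{2}\|s_i\|^2+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(p)^\top s_i\\
\text{s.t.}\quad& g_i(x_i+s_i,x_{\mathcal N_i})=0\quad|\ \nu_i,\qquad h_i(x_i+s_i,x_{\mathcal N_i})\le0\quad|\ \kappa_i .
\end{aligned}\tag{2}
$$

Its primal-dual step is $\delta_i(p)=(s_i,\nu_i-\lambda_i,\kappa_i-\mu_i)$. Setting up (2) takes two exchanges between neighbors, one for the decision variables and one for the sensitivities. The problem is defined for multipliers $\mu$ of either sign.

### B. Local transformations

A *local transformation* is an update

$$p_i^{q+1}=p_i^q+P_i(p^q)\,\delta_i(p^q),\qquad i\in\mathcal V,\tag{3}$$

with continuous $P_i(\cdot)\in\mathbb R^{d_i\times d_i}$. This class contains SBDP, damped SBDP, and the variants of SBDP+ with two exchanges. Our negative results allow $P_i$ to depend on all of $p$. Our positive results use constant matrices.

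We say that (3) *enforces convergence* if there are $C_0>0$ and $C_1\in(0,1)$ such that

$$\|p^q-p^*\|\le C_0C_1^q\|p^0-p^*\|\tag{4}$$

for all $q$ and all $p^0$ near $p^*$.

**Example 1.** Three agents minimize $\frac a2\|x\|^2$ subject to $g_i=x_1+x_2+x_3-2x_i=0$. For $a<0$, the matrix in [1, Lemma 3] has trace $3a<0$, so SBDP+ without the third exchange is unstable for all positive step sizes. Every pair of agents has a singular KKT matrix. Hence the argument of Fisher and Fuller cannot be applied agent by agent either.

## IV. Algorithmic Analysis

### A. Preliminaries and linearization

Let $H=\nabla^2_{xx}L(p^*)$. Let $J$ and $B$ be the Jacobians of the active and inactive constraints at $x^*$. We adopt the assumptions of [1, Theorem 2].

**Assumption 1.** At $p^*$,

1. strict complementarity holds and $J$ has full row rank;
2. $H$ is positive definite on $\ker J$ (SOSC);
3. for each $i$, the Jacobian of the active constraints of agent $i$ with respect to $x_i$ has full row rank;
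4. $\nabla^2_{x_ix_i}L_i(p^*)+\rho_iI\succ0$ for each $i$.

With the variables ordered as primal variables, active multipliers, and inactive multipliers, define

$$
N=\begin{bmatrix}H&J^\top&B^\top\\J&0&0\\0&0&I\end{bmatrix},\qquad
K=\begin{bmatrix}H&J^\top&0\\J&0&0\\0&0&I\end{bmatrix}.\tag{5}
$$

Both matrices are nonsingular by items 1 and 2. Blocks such as $K_{ij}$ refer to the regrouping of rows and columns by agents. As in [1], the agents use the local solution of (2) near $\delta_i=0$.

**Lemma 1.** *Under Assumption 1, $\delta$ is twice continuously differentiable near $p^*$ and $\delta(p^*)=0$. There is a nonsingular block-diagonal matrix $W$, independent of $P$, such that the Jacobian of (3) at $p^*$ is*

$$T=I-QN,\qquad Q=\operatorname{blkd}(P_i(p^*))\,W^{-1}.\tag{6}$$

*The update enforces convergence if and only if $T$ is Schur stable. Moreover, (4) implies $\|T^q\|\le C_0C_1^q$.*

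*Proof.* See Appendix A.

Thus every block-diagonal $Q$ is realized by the constant transformation $P_i=Q_iW_i$.

### B. An exact convergence criterion

Two agents are *coupled* if $K_{ij}\ne0$. In this subsection, connected sets and components refer to this relation. An agent is *thin* if $\operatorname{rank}K_{ii}\le1$.

**Assumption 2.** For every connected set $\mathcal C$ of thin agents, $K_{\mathcal C}$ is positive or negative semidefinite.

An agent with an active constraint is never thin, by item 3 of Assumption 1. Neither is an agent with two inactive constraints. Hence Assumption 2 is vacuous if every agent has dynamics, a balance equation, or a two-sided bound. It also holds if no two thin agents are coupled. Finally, it follows from the uniform or the partial SOSC of [1], since these make $H$ positive definite on the variables of all agents without active constraints.

**Lemma 2.** *Let $K$ be any real, symmetric, nonsingular block matrix that is connected and satisfies Assumption 2. If $K^{-1}$ has a nonzero diagonal block, there is a real block-diagonal $Q$ such that all eigenvalues of $QK$ are positive.*

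*Proof.* See Appendix B.

Call a component $\mathcal C$ *rigid* if $[K^{-1}]_{ii}=0$ for every $i\in\mathcal C$. In a rigid component, no agent's primal-dual solution responds to first order to a perturbation of its own KKT equations.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *Some local transformation enforces convergence.*
2. *Some constant local transformation enforces convergence.*
3. *No component is rigid.*

*Moreover, with $H$ and $J$ restricted to a component, that component is rigid if and only if it has no inactive constraint, $J$ is square, and all diagonal blocks of $J^{-1}$ and $J^{-\top}HJ^{-1}$ vanish.*

*Proof.* See Appendix C.

For a connected problem, two exchanges per iteration therefore suffice as soon as there are fewer active constraints than variables. No definiteness of $H$ off $\ker J$ is needed beyond Assumption 2, and neither is genericity.

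**Example 1 (cont.).** Here $J^{-1}=\frac12(\mathbf 1\mathbf 1^\top-I)$ has zero diagonal, and the diagonal entries of $J^{-\top}HJ^{-1}$ equal $a/2$. Convergence can be enforced exactly when $a\neq0$. For $a=0$, every update (3) fails, whereas the method of [1] with three exchanges converges.

*Remark 1.* Lemma 2 is false without Assumption 2. For $K=\mathbf 1\mathbf 1^\top-2I_4$ with scalar blocks, $K^{-1}=K/4$ has nonzero diagonal, but all principal minors of order two of $QK$ vanish. This partitioned matrix does not arise from a minimizer of (1). We do not know whether Assumption 2 can be dropped from Theorem 1.

### C. Assignment of the convergence rate

Call a block matrix $A$ *linked* if every $A^{[k]}$ is nonsingular and, for every $k\ge2$, the blocks $(k-1,k)$ and $(k,k-1)$ of $(A^{[k]})^{-1}$ are nonzero. For $A=N$, this means that the first $k$ agents form a regular KKT system when the others are frozen, and that the last two of them influence each other.

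**Lemma 3.** *Let $A\in\mathbb R^{d\times d}$ be linked, with diagonal blocks of size at least two. Then every real monic polynomial of degree $d$ equals $\det(zI+DA)$ for some real block-diagonal $D$.*

*Proof.* See Appendix D.

**Theorem 2.** *Let Assumption 1 hold, let $d_i\ge2$ for all $i$, and let $N$ be linked for some numbering of the agents.*

1. *Every real monic polynomial of degree $d$ is the characteristic polynomial of $T$ for some constant local transformation.*
2. *There are a constant local transformation and $C>0$ such that, for all $p^0$ near $p^*$, the iterates converge and*
$$\|p^{q+d}-p^*\|\le C\|p^q-p^*\|^2.\tag{7}$$
*If (1) is a quadratic program, then $p^d=p^*$. If it also has no inequality constraints, this holds for every $p^0$.*

*The hypothesis on $N$ is generic. For fixed $\mathcal G$, dimensions, and active set, it holds for all Hessians $\nabla^2L_i(p^*)$ and constraint Jacobians outside a proper algebraic subset.*

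*Proof.* See Appendix E.

The condition $d_i\ge2$ cannot simply be omitted. If all $d_i=1$, then $N=H\succ0$ and $T$ is similar to a symmetric matrix. It can then be nilpotent only if $H$ is diagonal.

**Example 2.** In [1, Example 1], two agents minimize $\frac12\|x\|^2$ subject to $g_1=x_1+4x_2=0$ and $g_2=x_1+x_2=0$, and no common damping factor gives convergence. Take $P_i=\alpha_iI$ with $\alpha_{1,2}=1\pm2/\sqrt3$. In the ordering $(x,\lambda)$, the matrix $QN$ is block triangular with diagonal blocks $\operatorname{diag}(\alpha)J$ and $\operatorname{diag}(\alpha)J^\top$. Both have trace $2$ and determinant $1$. The iteration therefore reaches the exact solution after four steps.

*Remark 2.* Like the tuning rule in [1], the constructions use $N$. A spectral radius below a prescribed positive number survives sufficiently small errors in $N$, whereas (7) requires exact data. We claim no bound on the conditioning of the $P_i$.

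## V. Algorithmic Extension with Local Memory

### A. Removing the remaining assumptions

Suppose that agent $i$ appends copies of the vacuous constraint $-1\le0$. Their multipliers change neither the solution of (2) nor any message. In (3), they simply serve as private memory.

**Corollary 1.** *Under Assumption 1 alone, the conclusion of Theorem 2, item 2, holds after each agent $i$ appends at most $\max\{d_i,3\}$ vacuous constraints. Here $d$ is the enlarged dimension.*

*Proof.* See Appendix F.

Spectrum assignment by dynamic decentralized feedback is classical [20], but that construction gives one station a compensator whose order grows with the whole plant. In Corollary 1, each agent's memory is independent of the network size.

### B. Summary of convergence results

All entries of Table I presuppose Assumption 1.

**Table I. Convergence results.**

| Result | Further conditions | Exchanges | Convergence |
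|---|---|---|---|
| SBDP [2] | diagonal dominance | 2 | at least linear |
| SBDP+ [1] | uniform or partial SOSC | 2 | linear |
| SBDP+ [1] | none | 3 | linear |
| Theorem 1 | Assumption 2 | 2 | linear iff no component is rigid |
| Theorem 2 | $d_i\ge2$, $N$ linked (generic) | 2 | $d$-step quadratic |
| Corollary 1 | local memory | 2 | $d$-step quadratic |

## VI. A Lower Bound for Local Transformations

The obstruction in Theorem 1 has a quantitative form.

**Proposition 1.** *Let Assumption 1 hold and let $\eta=\max_i\|[N^{-1}]_{ii}\|$. Every local transformation satisfying (4) obeys*

$$2\eta\,\|N\|\,\frac{C_0}{1-C_1}>1 .$$

*Proof.* See Appendix G.

**Example 3.** Consider a ring of $M\ge3$ agents with linear costs and constraints $x_i-2x_{i+1}=0$. The singular values of $J$ lie in $[1,3]$, and the diagonal entries of $J^{-1}$ equal $1/(1-2^M)$. Theorem 1 provides a convergent transformation, but every such transformation has

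$$\frac{C_0}{1-C_1}>\frac{2^M-1}{6}.$$

With three exchanges and $\beta=\gamma=1$, the iteration matrix in [1, Lemma 4] is orthogonally similar to a direct sum of blocks $I-\alpha\left[\begin{smallmatrix}\sigma^2&\sigma\\-\sigma&0\end{smallmatrix}\right]$ with $\sigma\in[1,3]$. For a small fixed $\alpha$, its constants $C_0$ and $C_1$ are independent of $M$.

## VII. Conclusion

We have characterized when local transformations enforce convergence of SBDP. Under Assumptions 1 and 2, the only obstruction is a component whose inverse KKT matrix has zero diagonal blocks. For almost all problems with at least two primal-dual variables per agent, local transformations attain every asymptotic rate. The third communication step of SBDP+ is therefore rarely needed for convergence, although it can be decisive for the size of the constants. It remains open whether the genericity hypothesis in Theorem 2 can be replaced by the criterion of Theorem 1, and how well-conditioned transformations can be computed when they exist.

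## Appendix

### A. Proof of Lemma 1

Keep the active set of $p^*$ fixed. Let $E_i(\delta_i,p)$ stack the gradient of the Lagrangian of (2), its active constraints, and its inactive multipliers. Then $E_i(0,p)$ stacks $\nabla_{x_i}L(p)$, the active constraints of agent $i$, and the inactive part of $\mu_i$. Hence $E(0,p^*)=0$ and $\nabla_pE(0,p^*)=N$.

The matrix $W_i=\nabla_{\delta_i}E_i(0,p^*)$ has the form of $N$ in (5), with the positive definite Hessian of item 4 and the Jacobian of item 3. It is therefore nonsingular. The implicit function theorem yields a $C^2$ solution $\delta(p)$ with $\nabla\delta(p^*)=-W^{-1}N$. By strict complementarity and item 4, it gives a strict local minimizer of (2) for $p$ near $p^*$.

Since $P$ is continuous and $\delta(p^*)=0$, the update is differentiable at $p^*$ with Jacobian (6). If $T$ is Schur stable, a norm in which $T$ is a contraction gives (4). Conversely, the $q$-fold update has Jacobian $T^q$ at $p^*$, so (4) implies $\|T^q\|\le C_0C_1^q$. ∎

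### B. Proof of Lemma 2

We use the theorem of Fisher and Fuller [7], [8]: *if all leading principal minors of a real matrix $A$ are nonzero, there is a real diagonal $D$ such that $DA$ has positive, simple eigenvalues.*

Let $R$ be block diagonal and put $A=R^\top KR$. Each scalar index $a$ belongs to an agent $i(a)$, and $A_{ab}=r_a^\top K_{i(a)i(b)}r_b$, where $r_a$ is the corresponding column of $R_{i(a)}$. The entries and principal minors of $A$, as well as $\det R$, are polynomials in $R$. Fix $R$ so that each of these is nonzero unless it vanishes identically. In particular,

$$A_{ab}\ne0\iff K_{i(a)i(b)}\ne0.\tag{8}$$

Connectivity of index sets refers to the nonzero off-diagonal entries of $A$. We use two terms.

- A set $S$ is *live* if $A_S$ is nonsingular and $A_S^{-1}$ has a nonzero diagonal entry.
- A connected set $S$ with $|S|\ge2$ is a *trap* if $A_S$ is nonsingular, all its principal minors of order $|S|-1$ are nonzero, and all those of order $|S|-2$ vanish. By Jacobi's identity, the last two conditions say that $A_S^{-1}$ has no zero diagonal entry and that all its principal minors of order two vanish.

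We exclude traps, use this to remove one index at a time, and then apply the quoted theorem.

**i) There is no trap.** Suppose that $S$ is one. If all its indices belong to thin agents, then $A_S$ is semidefinite by Assumption 2. Being nonsingular, it is definite and has no vanishing principal minor, a contradiction.

So let $a\in S$ belong to an agent $i$ with $\operatorname{rank}K_{ii}\ge2$. Replace $r_a$ by a variable $r$ and write

$$A_S=\begin{bmatrix}r^\top K_{ii}r&\ell(r)^\top\\ \ell(r)&A'\end{bmatrix},$$

where $\ell$ is linear and $A'$ is constant. Since $S$ is a trap, $\Gamma=(A')^{-1}$ exists and has zero diagonal. Put

$$c(r)=\Gamma\ell(r),\qquad \sigma(r)=r^\top K_{ii}r-\ell(r)^\top\Gamma\ell(r).$$

The quadratic form $\sigma$ is nonzero at $r_a$, and the lower right block of $A_S^{-1}$ is $\Gamma+cc^\top/\sigma$. Its principal minor on $\{j,l\}$ equals $-\Gamma_{jl}(\Gamma_{jl}+2c_jc_l/\sigma)$. By the choice of $R$, the set $S$ remains a trap for all $r$ near $r_a$. This gives the polynomial identities

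$$\Gamma_{jl}\,\sigma(r)=-2c_j(r)c_l(r)\qquad\text{whenever }\Gamma_{jl}\ne0.\tag{9}$$

Every row of $\Gamma$ has a nonzero entry. Hence $\sigma=\varphi\psi$ for two real linear forms, and every $c_j$ is a nonzero multiple of $\varphi$ or $\psi$.

If $\varphi$ and $\psi$ are proportional, then $\ell=A'c$ is a constant vector times $\varphi$. Thus $r^\top K_{ii}r$ is a multiple of $\varphi^2$, which contradicts $\operatorname{rank}K_{ii}\ge2$.

Otherwise, split $S\setminus\{a\}$ according to whether $c_j$ is a multiple of $\varphi$ or of $\psi$. By (9), both diagonal blocks of $\Gamma$ vanish for this splitting. The same then holds for its inverse $A'$. By (8), all agents occurring in $S\setminus\{a\}$ have zero diagonal blocks in $K$. Since $A'\neq0$, two of them are coupled. They form a connected set of thin agents with an indefinite matrix, which contradicts Assumption 2.

**ii) Every connected live set $S$ with $|S|\ge2$ contains an index $v$ such that all components of $S\setminus\{v\}$ are live.**

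Let $G=A_S^{-1}$, which is irreducible because $A_S$ is. Let $S_0=\{v:G_{vv}\ne0\}$, which is nonempty. For $v\in S_0$, the matrix

$$G^v=G-\frac{Ge_ve_v^\top G}{G_{vv}}$$

is the inverse of $A_{S\setminus\{v\}}$, padded with a zero row and column.

Suppose that $G^v$ has zero diagonal for every $v\in S_0$. Then $G_{vv}G_{jj}=G_{vj}^2$ for all $v\in S_0$ and $j\in S$. In particular, $G_{vj}=0$ for $j\notin S_0$, so $S_0=S$ by irreducibility. This makes $S$ a trap, contrary to i).

Among the $v\in S_0$ for which $G^v$ has a nonzero diagonal entry, choose one that minimizes the number $h(v)$ of indices in non-live components of $S\setminus\{v\}$. Suppose that $Y$ is such a component. Then $G^v$ has zero diagonal on $Y$ and no entries between $Y$ and $S\setminus Y$. Some $j\in Y$ has $G_{jv}\ne0$, since otherwise $G$ would be reducible. For this $j$,

$$G_{jj}=\frac{G_{jv}^2}{G_{vv}}\ne0,\qquad G_{jl}=\frac{G_{jv}G_{vl}}{G_{vv}}\quad(l\in S\setminus Y).$$

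Consequently, $j\in S_0$ and $G^j_{ll}=G^v_{ll}$ for all $l\in S\setminus Y$. At least one of these entries is nonzero.

The set $S\setminus Y$ is connected, since every component of $S\setminus\{v\}$ is adjacent to $v$. It therefore lies in a single component of $S\setminus\{j\}$, and that component is live. Thus $h(j)\le|Y|-1<h(v)$, a contradiction. Hence $h(v)=0$.

**iii) Conclusion.** Every connected live set can be ordered so that all leading principal minors are nonzero. This is clear for a single index. For larger sets, take $v$ from ii), concatenate the orderings of the components given by induction, and put $v$ last.

The full index set is connected by (8). The diagonal blocks of $A^{-1}$ are $R_i^{-1}[K^{-1}]_{ii}R_i^{-\top}$. By hypothesis, one of them has a nonzero diagonal entry for some $R$, and hence for the chosen $R$. So the full set is live.

The theorem of Fisher and Fuller now gives a diagonal $D$ such that $DA$ has positive eigenvalues. Take $Q=RDR^\top$, for which $QK=R(DA)R^{-1}$. ∎

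### C. Proof of Theorem 1

Clearly, 2 implies 1.

Assume 1, and suppose that $\mathcal C$ is rigid. An inactive constraint contributes a diagonal entry $1$ to $K^{-1}$, so $\mathcal C$ has none. The columns of $N$ and $K$ belonging to $\mathcal C$ therefore agree. Hence the coordinate subspace of $\mathcal C$ is invariant under $QN$, which acts on it as $Q_{\mathcal C}K_{\mathcal C}$. By Lemma 1, the eigenvalues of this matrix have positive real parts, and so do those of its inverse. However,

$$\operatorname{tr}(Q_{\mathcal C}K_{\mathcal C})^{-1}=\sum_{i\in\mathcal C}\operatorname{tr}\big([K^{-1}]_{ii}Q_i^{-1}\big)=0 .$$

This contradiction proves 3.

Assume 3. Applying Lemma 2 to each component gives a block-diagonal $Q_0$ such that $Q_0K$ has positive eigenvalues. Let $S_\varepsilon$ be the diagonal matrix that scales the inactive multipliers by $\varepsilon$. Then $S_\varepsilon^{-1}NS_\varepsilon\to K$ as $\varepsilon\to0$. For small $\varepsilon>0$, the eigenvalues of $S_\varepsilon Q_0S_\varepsilon^{-1}N$ thus have positive real parts. With $Q=\alpha S_\varepsilon Q_0S_\varepsilon^{-1}$ and small $\alpha>0$, the matrix $T$ is Schur stable. Lemma 1 gives 2.

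For the last statement, restrict all matrices to a component without inactive constraints. If $\ker J\neq\{0\}$ has the basis matrix $Z$, the primal block of $K^{-1}$ is $Z(Z^\top HZ)^{-1}Z^\top$. It is nonzero and positive semidefinite, so it has a nonzero diagonal entry. Otherwise $J$ is square, and the claim follows from

$$K^{-1}=\begin{bmatrix}0&J^{-1}\\J^{-\top}&-J^{-\top}HJ^{-1}\end{bmatrix}.\qquad∎$$

### D. Proof of Lemma 3

Let $\chi(D)$ be the vector of non-leading coefficients of $\det(zI+DA)$. Call a block-diagonal $D$ a *regular zero* if $\chi(D)=0$ and $\nabla\chi(D)$ is surjective. If one exists, the image of $\chi$ contains a neighborhood of zero. Multiplying $D$ by $\tau$ multiplies all roots by $\tau$, so $\chi$ is then onto. It therefore suffices to prove the following by induction on $k$.

*Claim.* For all nonzero matrices $U,V$ of compatible sizes, $A^{[k]}$ has a regular zero $\operatorname{blkd}(D_1,\dots,D_k)$ with the following properties. The blocks $D_1,\dots,D_{k-1}$ are nonsingular, $D_k$ has corank one, and its left and right null vectors $w,v$ satisfy $w^\top U\ne0$ and $Vv\ne0$.

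For $k=1$, take $D_1=Z(A^{[1]})^{-1}$, where $Z$ is similar to the companion matrix of a pure power of $z$. Varying the companion coefficients shows regularity. A generic similarity gives both conditions on the null vectors.

Assume the claim for $k$, and let $U,V$ be given for $k+1$.

**i) Bordering.** Write

$$A^{[k+1]}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},$$

where $A_{11}=A^{[k]}$ has size $n\ge2$ and $A_{22}$ has size $b\ge2$. Define

$$\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad F=A_{11}^{-1}A_{12},\qquad C=\Sigma^{-1}A_{21}.$$

The off-diagonal parts of $(A^{[k+1]})^{-1}$ are $-F\Sigma^{-1}$ and $-CA_{11}^{-1}$. Since $A$ is linked, the last block row of $F$ and the last block column of $CA_{11}^{-1}$ are nonzero. Apply the claim for $k$ to these two matrices to obtain a regular zero $D^0$.

The matrix $X_0=D^0A_{11}$ has corank one. Its adjugate is a nonzero multiple of $A_{11}^{-1}v_0w_0^\top$, where $v_0$ and $w_0$ are the null vectors of $D^0$ and are supported on the last block. Hence

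$$C\operatorname{adj}(X_0)F=\gamma\beta^\top\qquad\text{with }\beta,\gamma\in\mathbb R^b\setminus\{0\}.\tag{10}$$

By regularity, there is an analytic block-diagonal $D(\theta)$, defined for small $\theta\in\mathbb R^n$, such that $D(0)=D^0$ and $X(\theta)=D(\theta)A_{11}$ satisfies

$$\det(zI+X(\theta))=z^n+\sum_{j=0}^{n-1}\theta_jz^j .$$

Consider the factor $\operatorname{blkd}(D(\varepsilon\theta),\varepsilon Z\Sigma^{-1})$ with $Z\in\mathbb R^{b\times b}$. Subtracting the first block column times $F$ from the second shows that the resulting polynomial is

$$\pi(z)=\sum_j\pi_jz^j=\det\begin{bmatrix}zI+X(\varepsilon\theta)&-zF\\ \varepsilon ZC&zI+\varepsilon Z\end{bmatrix}.\tag{11}$$

**ii) Rescaling.** For $Z=0$, we have $\pi(z)=z^b\det(zI+X(\varepsilon\theta))$. Thus, with linear forms $\ell_j$,

$$\pi_{b+j}=\varepsilon\big(\theta_j+\ell_j(Z)\big)+O(\varepsilon^2),\qquad 1\le j\le n-1.\tag{12}$$

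For the remaining coefficients, put $z=\varepsilon t$ and take the Schur complement of the lower right block:

$$\pi(\varepsilon t)=\varepsilon^b\det(tI+Z)\,\det\!\big(\varepsilon tI+X(\varepsilon\theta)+\varepsilon tF(tI+Z)^{-1}ZC\big).$$

Since $n\ge2$, we have $\det(\varepsilon tI+X(\varepsilon\theta))=\varepsilon\theta_0+O(\varepsilon^2)$. Expanding the last determinant to first order and using (10) gives $\pi(\varepsilon t)=\varepsilon^{b+1}\omega(t)+O(\varepsilon^{b+2})$, where

$$\omega(t)=\det(tI+Z)\big(\theta_0+t\beta^\top(tI+Z)^{-1}Z\gamma\big)\tag{13}$$

is a polynomial of degree at most $b$. Therefore

$$\Psi(\varepsilon,\theta,Z)=\Big((\varepsilon^{j-b-1}\pi_j)_{0\le j\le b},\ (\varepsilon^{-1}\pi_{b+j})_{1\le j<n}\Big)$$

extends analytically to $\varepsilon=0$. There, it consists of the coefficients of $\omega$ and the numbers $\theta_j+\ell_j(Z)$.

**iii) A regular zero of the limit.** Choose $u,w\in\mathbb R^b$ with

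$$w^\top u=0,\quad \beta^\top u=1,\quad w^\top\gamma\ne0,\quad w^\top U\ne0,\quad V\Sigma u\ne0 .$$

To do so, take the first column of a generic matrix and the second row of its inverse, and rescale the former.

The vectors $\beta$ and $w$ are independent. Hence there is a basis in which $u=e_1$, $\beta^\top=e_1^\top$, and $w^\top=e_2^\top$. In this basis, $\gamma_2\ne0$. Adding a combination of $e_3,\dots,e_b$ to the second basis vector, we may also assume $\gamma_3=\dots=\gamma_b=1$. Expression (13) is invariant under changes of basis. Set

$$Z_0=\operatorname{blkd}\left(\begin{bmatrix}0&1\\0&0\end{bmatrix},\operatorname{diag}(1,\dots,b-2)\right),\qquad \theta_0=-\gamma_2\neq0,$$

where the second block is absent if $b=2$. Then $t\beta^\top(tI+Z_0)^{-1}Z_0\gamma=\gamma_2$, so $\omega=0$.

To differentiate (13), use

$$t(tI+Z)^{-1}Z=tI-t^2(tI+Z)^{-1},\qquad t^2\beta^\top(tI+Z_0)^{-1}=te_1^\top-e_2^\top.$$

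The derivative in the direction $(\dot\theta_0,\dot Z)=(\tau,-e_2y^\top)$ is

$$\dot\omega(t)=\tau\det(tI+Z_0)+y^\top\operatorname{adj}(tI+Z_0)\gamma .$$

The pair $(Z_0,\gamma)$ is controllable by the Hautus test. The second term therefore ranges over all polynomials of degree less than $b$, and the first supplies degree $b$. With $\theta_j=-\ell_j(Z_0)$ for $j\ge1$, we obtain a zero of $\Psi(0,\cdot,\cdot)$. Its derivative is surjective, because $\theta_1,\dots,\theta_{n-1}$ enter only through (12).

**iv) Perturbation.** By the implicit function theorem, $\Psi(\varepsilon,\cdot,\cdot)$ has a nearby zero $(\theta,Z)$ with surjective derivative for small $\varepsilon\ne0$. This gives a regular zero for $A^{[k+1]}$.

Since $\det X(\varepsilon\theta)=\varepsilon\theta_0\ne0$, its first $k$ blocks are nonsingular. Since $\pi(0)=0$, the matrix $Z$ is singular. Being close to $Z_0$, it has corank one. The left and right null vectors of $\varepsilon Z\Sigma^{-1}$ are close to $w$ and $\Sigma u$, so they satisfy the required conditions. This proves the claim. ∎

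### E. Proof of Theorem 2

Since $\det(zI-T)=\det((z-1)I+QN)$, item 1 follows from Lemmas 1 and 3.

Assign the polynomial $z^d$, so that $T^d=0$. The iterates converge by Lemma 1. The $d$-fold update is $C^2$ and has zero Jacobian at $p^*$, so Taylor's theorem gives (7). For a quadratic program, the function $E$ of Appendix A is affine. The update is then affine near $p^*$, and everywhere if there are no inequalities. This proves item 2.

For genericity, number the agents so that each set $\{1,\dots,k\}$ is connected in $\mathcal G$. Being linked amounts to the nonvanishing of finitely many matrix-valued polynomials in the data. It suffices to show that none of them vanishes identically.

Take $B=0$ and $N=\operatorname{blkd}(N_{ii})+\varepsilon\Delta$ with nonsingular $N_{ii}$. Such blocks exist because, by Assumption 1, no agent has more active constraints than variables. All $N^{[k]}$ are nonsingular for small $\varepsilon$.

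For fixed $k\ge2$, choose a path $k-1=i_0,\dots,i_m=k$ in $\mathcal G$ within $\{1,\dots,k\}$. Let $e_i$ denote the first primal unit vector of agent $i$. Let $\Delta$ be symmetric and supported on the edges of this path, with

$$\Delta_{i_si_{s+1}}=N_{i_si_s}e_{i_s}e_{i_{s+1}}^\top .$$

These are admissible data, since they only let one variable of agent $i_{s+1}$ enter the cost and the active constraints of agent $i_s$. By the Neumann series, the block $(k-1,k)$ of $(N^{[k]})^{-1}$ is

$$(-\varepsilon)^me_{k-1}e_k^\top N_{kk}^{-1}+O(\varepsilon^{m+1}).$$

It is nonzero for small $\varepsilon\ne0$, and the block $(k,k-1)$ is its transpose. ∎

### F. Proof of Corollary 1

Let $Q$ act as the identity on the original inactive multipliers, without mixing them with other coordinates. Then $T$ is block triangular with a zero block for these multipliers. We may therefore delete them and treat each component of the remaining symmetric matrix separately. Append one vacuous constraint to each block of size one, and call the resulting matrix $K$.

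For a component with one agent, take $Q=K^{-1}$. For a component with $m\ge2$ agents, double every block by appending vacuous constraints. This respects the stated bound. For block-diagonal $\Theta$, put

$$A=\begin{bmatrix}I&\Theta\\0&I\end{bmatrix}\begin{bmatrix}K&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\I&I\end{bmatrix}=\begin{bmatrix}K+\Theta&\Theta\\I&I\end{bmatrix}.$$

The outer factors act within agents, so they can be absorbed into $Q$ by a similarity. By Lemma 3 and Appendix E, it suffices to make $A$ linked as a matrix with $2m$ blocks.

Order the upper blocks as $s_1,\dots,s_m$, with all initial segments connected in the block graph of $K$. Then order the lower blocks as $t_1,\dots,t_m$, with all final segments connected in the block graph of $K^{-1}$ and with $t_1\ne t_0:=s_m$. The latter is achieved by successively deleting leaves of a spanning tree. Again, it suffices to show that no condition fails identically in $\Theta$.

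For a leading submatrix on $S=\{s_1,\dots,s_k\}$, put $\Xi=\Theta_S^{-1}$. The inverse is the rational function $(I+\Xi K_S)^{-1}\Xi$, which is analytic at $\Xi=0$. Let $\Xi$ be supported on a shortest path from $s_{k-1}$ to $s_k$ in $S$. Up to sign, the lowest-order term of the corresponding block is the product of the nonzero blocks of $K$ along the path, interleaved with arbitrary blocks of $\Xi$. It is not identically zero.

For the leading submatrix ending at $t_k$, eliminating the lower blocks leaves $K+\Theta'$, where $\Theta'$ is $\Theta$ with the blocks $t_1,\dots,t_k$ set to zero. This matrix is nonsingular for small $\Theta'$. Up to signs and generically invertible blocks of $\Theta$, the required inverse blocks are the blocks of $(K+\Theta')^{-1}$ between $t_{k-1}$ and $t_k$. The graph of $K^{-1}$ contains a path between these agents whose interior avoids $t_1,\dots,t_k$. Let $\Theta'$ be supported on the interior of a shortest such path. The lowest-order term of the corresponding block in

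$$(K+\Theta')^{-1}=K^{-1}-K^{-1}\Theta'K^{-1}+\cdots$$

is again a product along the path and is not identically zero. Reversing the paths treats the opposite blocks. ∎

### G. Proof of Proposition 1

Each eigenvalue $\zeta$ of $T$ satisfies $|\zeta|<1$, and hence $\operatorname{Re}(1-\zeta)^{-1}>1/2$. Since $(I-T)^{-1}=N^{-1}Q^{-1}$,

$$\frac d2<\operatorname{tr}(I-T)^{-1}=\sum_i\operatorname{tr}\big([N^{-1}]_{ii}Q_i^{-1}\big)\le d\,\eta\,\|Q^{-1}\| .$$

Finally, $Q^{-1}=N\sum_{q\ge0}T^q$, so Lemma 1 gives $\|Q^{-1}\|\le\|N\|\,C_0/(1-C_1)$. ∎
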